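\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bZ}{{\bs Z}}
\newcommand{\bY}{{\bs Y}}
\newcommand{\bX}{{\bs X}}
\newcommand{\bH}{{\bs H}}
\newcommand{\bW}{{\bs W}}
\newcommand{\bI}{{\bs I}}
\newcommand{\bx}{{\bs x}}
\newcommand{\by}{{\bs y}}
\newcommand{\bu}{{\bs u}}
\newcommand{\bv}{{\bs v}}
\newcommand{\bw}{{\bs w}}
\newcommand{\bz}{{\bs z}}
\newcommand{\bone}{{\bs 1}}
\newcommand{\bzero}{{\bs 0}}
\newcommand{\bmu}{{\bs\mu}}
\newcommand{\bSigma}{{\bs\Sigma}}
\newcommand{\bbeta}{{\bs\beta}}
\newcommand{\beps}{{\bs\varepsilon}}
\newcommand{\bxi}{{\bs\xi}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
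\newcommand{\R}{\mathbb R}
\newcommand{\toD}{\stackrel{\mathcal L}{\to}}

\begin{document}

\title{\bf\large Exact Imputation for Tests of Multivariate Normality with Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We ask whether the missing entries of a normal sample with unknown parameters can be filled in so that every affine invariant statistic has exactly its complete-data distribution. We prove that, when complete cases can occur, this is possible under all missing-at-random mechanisms if and only if the missingness is monotone, and we give the corresponding characterization without complete cases. For monotone data, one draw from Rubin's sequential regression method is exact. When two variables are observed both together and separately, no imputation whatever is exact, and in large samples none gives even the BHEP test its correct size. Averaging Mardia's kurtosis over the exact imputation yields an explicit statistic that has Mardia's exact mean and, for two-step data, optimal local power.
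\end{abstract}

\section{Introduction}
\label{introduction}

Samples with missing entries are common in clinical and longitudinal studies, and the methods used to analyze them often assume multivariate normality; cf.\ Rubin (1987) and Little and Rubin (2002). With complete data, that assumption is usually checked by an affine invariant test, whose null distribution depends only on the sample size and the dimension (Henze, 2002).

Yamada, Romer, and Richards (2015) extended the kurtosis test of Mardia (1970) to two-step monotone data,
\begin{equation}
\label{twostep}
\binom{\bX_1}{\bY_1}\ \cdots\ \binom{\bX_n}{\bY_n}\ \
\begin{matrix} \\ \bY_{n+1}\end{matrix}\ \ \begin{matrix} \\ \cdots\end{matrix}\ \ \begin{matrix} \\ \bY_N\end{matrix}
\end{equation}
with $\bX_j\in\R^p$ and $\bY_j\in\R^q$, missing completely at random (MCAR). They showed that their statistic, $b_{2,p,q}$, coincides with a weighted Mardia-type statistic computed after replacing each missing $\bX_j$ by its regression prediction. Its null distribution, however, differs from Mardia's even in the limit. This suggests the question that we study: {\it Is there another way to fill in the missing values, after which Mardia's statistic and all other affine invariant statistics have exactly their complete-data null distributions?} We call such an imputation {\it exact}.

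Kurtosis tests for incomplete data were also given by Yuan, Lambert, and Fouladi (2004) and by Kurita and Seo (2022, 2023), who approximated null moments for two- and three-step data. Tan, Fang, Tian, and Wei (2005) tested normality by multiple imputation, and Gelman et al.\ (2005) proposed graphical checks on completed data. Aleksi\'c and Milo\v{s}evi\'c (2024) found that common imputations severely distort the size of the Baringhaus--Henze--Epps--Pulley (BHEP) test. They gave a bootstrap correction under MCAR and left open the case of data missing at random (MAR); another BHEP test for incomplete data is due to Gaigall and W\"ubbolding (2026). Closest to our question, Morikawa, Kano, and Sugasawa (2026) characterized the mechanisms under which imputation at the {\it true} parameter preserves the complete-data distribution. These include all MAR mechanisms, monotone or not. With estimated parameters, their kernel test is calibrated asymptotically. To our knowledge, the existence of an exact imputation when the parameters are unknown has not been considered. We shall see that it depends on the pattern of missingness.

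After fixing notation in Section \ref{prelim}, we show in Section \ref{existence} that sequential regression imputation is exact, under every MAR mechanism, for monotone data and for a wider class that we call non-crossing. For monotone MAR data this gives a test of normality that has exact level and is consistent. Section \ref{main} contains the main result, which is that no other family of patterns admits an exact imputation, together with sharper statements for a fixed pattern. In Section \ref{kurtosis} we average Mardia's statistic over the exact imputation and show that the average has greater local power than $b_{2,p,q}$, whatever the weights. The nonexistence results are proved in Appendix \ref{appA}, consistency in Appendix \ref{appB}, and the results on kurtosis in Appendix \ref{appC}.

\section{Notation and preliminaries}
\label{prelim}

Vectors and matrices are set in boldface, $\bone$ is a vector of ones, and a set used as a subscript selects coordinates of a vector or rows of a matrix. The standard normal density in any dimension is $\varphi$. The complete sample is an $N\times d$ matrix $\bZ=(Z_{jk})$, $N\ge d+2$, whose rows, or {\it cases}, $\bZ_1',\ldots,\bZ_N'$ are independent and identically distributed. The null hypothesis is that their distribution is $N_d(\bmu,\bSigma)$ with $\bSigma$ nonsingular.

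Let $V(\bZ)\subset\R^N$ be the column space of $(\bone,\bZ)$, and let $\bH(\bZ)$ be the orthogonal projection onto it, the {\it hat matrix}. Almost surely $\bH(\bZ)$ lies in the compact set $\cH$ of orthogonal projections of rank $d+1$ that fix $\bone$. A statistic is affine invariant if and only if it is a function of $\bH$. We call it {\it symmetric} if it is also unchanged by permuting the cases. Under the null hypothesis $V(\bZ)\cap\bone^\perp$ is a uniformly distributed $d$-dimensional subspace of $\bone^\perp$. Hence $\bH$ has a distribution $\lambda$ that is free of $(\bmu,\bSigma)$ and gives positive mass to every nonempty open subset of $\cH$.

Two symmetric affine invariant statistics will be used. Mardia's kurtosis is
\begin{equation}
\label{mardia}
b_{2,d}=N\sum_{j=1}^N(H_{jj}-N^{-1})^2=N\sum_{j=1}^N H_{jj}^2-2d-1.
\end{equation}
The BHEP statistic is $T_N=N\Delta(F_N)$, where $F_N$ is the empirical distribution of the cases, standardized to have mean $\bzero$ and covariance matrix $\bI_d$, and
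$$
\Delta(F)=\int_{\R^d}\Big|\int e^{i\bs t'\bz}\,dF(\bz)-e^{-\|\bs t\|^2/2}\Big|^2\varphi(\bs t)\,d\bs t.
$$
It is a continuous function of $\bH$. The BHEP test of level $\alpha\in(0,1)$ rejects if $T_N>t_N$, where $t_N$ is the $(1-\alpha)$-quantile of $T_N$ under $\lambda$. Since $T_N$ has a limiting null distribution (Baringhaus and Henze, 1988), the sequence $t_N$ is bounded.

Let $R_j\subset\{1,\ldots,d\}$ be the set of variables observed on case $j$, and let $O_k=\{j:k\in R_j\}$. The sets $R_j$ belong to a given family $\cP$. The {\it pattern} $(R_1,\ldots,R_N)$ is either fixed or generated by a {\it MAR mechanism on} $\cP$. The latter means that the pairs $(\bZ_j,R_j)$ are independent and
$$
P(R_j=S\mid\bZ_j=\bz)=\pi_S(\bz_S),\qquad S\in\cP,
$$
for unknown functions $\pi_S\ge0$ with $\sum_S\pi_S(\bz_S)\equiv1$. The mechanism is MCAR if the $\pi_S$ are constant.

An {\it imputation} is any measurable rule that uses the pattern, the observed entries, and independent random numbers to produce a matrix $\bZ^*$ agreeing with $\bZ$ in the observed entries. No equivariance or smoothness is assumed. We write $\bH^*=\bH(\bZ^*)$. The imputation is {\it exact}, for a given pattern or mechanism, if $\bH^*\sim\lambda$ for every $(\bmu,\bSigma)$.

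Two variables {\it cross} in $\cP$ if some member of $\cP$ contains both, another contains only the first of the two, and a third contains only the second. The family is {\it non-crossing} if no two variables cross. Equivalently, any two of the sets $\cP_k=\{S\in\cP:k\in S\}$ are nested or disjoint. The family is {\it monotone} if it is totally ordered by inclusion. Monotone families are non-crossing. The converse holds when $\{1,\ldots,d\}\in\cP$, because the full set and two incomparable sets produce a crossing. The file-matching design $\{\{1,2\},\{1,3\}\}$ is non-crossing but not monotone.

\section{Testing normality with imputed data}
\label{existence}

\subsection{The sequential regression imputation}

Let $\cP$ be non-crossing. Number the variables so that $|\cP_1|\ge\cdots\ge|\cP_d|$, and put $J_k=\{l<k:\cP_l\supset\cP_k\}$. Then
\begin{equation}
\label{ancestors}
S\cap\{1,\ldots,k-1\}=J_k\qquad\hbox{for every }S\in\cP_k.
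\end{equation}
Indeed, if $l<k$ and $l\in S$, then $\cP_l$ meets $\cP_k$ and is at least as large, so it contains $\cP_k$. For monotone families, $J_k=\{1,\ldots,k-1\}$.

We complete the columns in the order $k=1,\ldots,d$. At step $k$, let $\bx$ be the $k$th column of $\bZ$ and let $O=O_k$. Let $\bW$ consist of $\bone$ and the completed columns indexed by $J_k$, and put $\nu=|O|-|J_k|-1$. By (\ref{ancestors}), $\bW_O$ contains no imputed values, and it has full rank almost surely. Draw $\beps\sim N_N(\bzero,\bI_N)$. If $\nu\ge1$, let $\widehat\bbeta$ and $\bs e$ be the coefficient and residual vectors of the least squares regression of $\bx_O$ on $\bW_O$. Draw a $\chi^2_\nu$ variable $\chi^2$, and then take
\begin{equation}
\label{draw}
\sigma^*=\|\bs e\|/\chi,\qquad
\bbeta^*\sim N\big(\widehat\bbeta,\ \sigma^{*2}(\bW_O'\bW_O)^{-1}\big).
\end{equation}
If $\nu\le0$, take $\sigma^*=1$ and let $\bbeta^*$ be the shortest solution of $\bW_O\bbeta^*=\bx_O-\beps_O$. In either case the completed column $\bx^*$ is given by
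\begin{equation}
\label{impute}
\bx^*_O=\bx_O,\qquad \bx^*_{O^c}=\bW_{O^c}\bbeta^*+\sigma^*\beps_{O^c}.
\end{equation}
For monotone data with $\nu\ge1$ at each step, this is the sequential regression method of Rubin (1987, Chapter 5). Regressing only on the variables that are always observed with variable $k$ corresponds to the conditional independence models of Andersson and Perlman (1991). We do not assume that the population satisfies such a model.

\subsection{Exactness of the imputation}

\begin{theorem}
\label{exact}
Let $\cP$ be non-crossing. The imputation (\ref{impute}) is exact for every fixed pattern from $\cP$ and every MAR mechanism on $\cP$.
\end{theorem}

\noindent{\it Proof}.
Under a MAR mechanism, the probability of observing variable $k$ is
$$
\omega_k(\bz)=\sum_{S\ni k}\pi_S(\bz_S)=1-\sum_{S\not\ni k}\pi_S(\bz_S).
$$
It can depend on $z_l$ only if $l$ belongs both to a member of $\cP_k$ and to a member of $\cP\setminus\cP_k$. Then $\cP_l$ strictly contains $\cP_k$, so $l\in J_k$. Thus $\omega_k$ is a function of $\bz_{J_k}$; cf.\ Morikawa, Kano, and Sugasawa (2026, Proposition 2).

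Let $\cG_k$ be the $\sigma$-field generated by $O_1,\ldots,O_k$, the observed values of variables $1,\ldots,k-1$, and the random numbers of the first $k-1$ steps. By (\ref{ancestors}), all that $\cG_k$ records about a case $j\in O_k$ is its membership of $O_k$ and its variables in $J_k$. The cases are independent and $\omega_k$ depends only on those variables. Therefore, given $\cG_k$,
$$
\bx_O\sim N(\bW_O\bbeta,\sigma^2\bI),
$$
where $(\bbeta,\sigma^2)$ are the parameters of the population regression of variable $k$ on the variables in $J_k$. The same is true for a fixed pattern.

Define $\beps_k^*=(\bx^*-\bW\bbeta^*)/\sigma^*$. We claim that $\beps_k^*\sim N_N(\bzero,\bI_N)$ given $\cG_k$. If $\nu\le0$, then $\beps_k^*=\beps$. If $\nu\ge1$, then $\beps_k^*$ agrees with $\beps$ on $O^c$, and on $O$ it equals
\begin{equation}
\label{split}
\chi\,\frac{\bs e}{\|\bs e\|}+\frac{\bW_O(\widehat\bbeta-\bbeta^*)}{\sigma^*}.
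\end{equation}
Given $\cG_k$, the vector $\bs e/\|\bs e\|$ is uniform on the unit sphere of the $\nu$-dimensional residual space and is independent of $\chi$. So the first term of (\ref{split}) is standard normal on that space. By (\ref{draw}), the second term is standard normal on the column space of $\bW_O$, independently of $(\bx_O,\chi)$. Both terms are independent of $\beps$, and the claim follows.

Since $\beps_1^*,\ldots,\beps_{k-1}^*$ are $\cG_k$-measurable, the matrix $\bs E^*=(\beps_1^*,\ldots,\beps_d^*)$ has independent $N(0,1)$ entries. The $k$th column of $\bZ^*$ is a positive multiple of $\beps_k^*$ plus a linear combination of $\bone$ and the earlier columns. Hence $V(\bZ^*)=V(\bs E^*)$, and $\bH^*\sim\lambda$.
$\qed$

\begin{remark}
{\rm For one regression with a fixed design, (\ref{split}) is the familiar calculation behind the random substitution method of Durbin (1961) and the Bayesian residuals of Chaloner and Brant (1988). Theorem \ref{exact} shows that it can be iterated, although later designs contain imputed values and the pattern depends on the data. The completed matrix is in general not a normal sample. It is the image of one under a random affine map, which an invariant statistic ignores.}
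\end{remark}

Thus every affine invariant test of normality may be applied to $\bZ^*$ with its usual critical values. Although the imputed values come from a normal model, they do not conceal non-normality.

\begin{corollary}
\label{consistent}
Let $\cP$ be monotone and contain $\{1,\ldots,d\}$, and let the mechanism be MAR with $\pi_{\{1,\ldots,d\}}>0$ everywhere. The BHEP test applied to the matrix completed by (\ref{impute}) has its complete-data size for every $N$. It is consistent against every non-normal population with a density and finite second moments.
\end{corollary}

\section{The patterns that admit an exact imputation}
\label{main}

Our main result is that Theorem \ref{exact} cannot be extended to any other family, by any method of imputation. In each statement below, one imputation is to serve for all the mechanisms named.

\begin{theorem}
\label{dichotomy}
Let $N\ge2d+3$, and let $\cP$ be a nonempty family of subsets of $\{1,\ldots,d\}$. The following are equivalent:
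\begin{itemize}
\item[(i)] $\cP$ is non-crossing.
\item[(ii)] Some imputation is exact under every MAR mechanism on $\cP$.
\item[(iii)] Some imputation gives every symmetric affine invariant statistic its complete-data null distribution, for all $(\bmu,\bSigma)$ and all MCAR mechanisms on $\cP$.
\end{itemize}
For each $\alpha\in(0,1)$ there is $N_0(d,\alpha)$ such that, for $N\ge N_0(d,\alpha)$, they are also equivalent to:
\begin{itemize}
\item[(iv)] Some imputation gives the BHEP test of level $\alpha$ its complete-data size, for all $(\bmu,\bSigma)$ and all MCAR mechanisms on $\cP$.
\end{itemize}
If $\{1,\ldots,d\}\in\cP$, these conditions hold if and only if $\cP$ is monotone.
\end{theorem}

The obstruction is already present when the pattern is fixed and a single correlation is the only unknown parameter. For a fixed pattern and two variables, labeled $1$ and $2$, put
$$
A=O_1\cap O_2,\qquad B=O_1\setminus O_2,\qquad C=O_2\setminus O_1.
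$$
Let $P_\rho$ refer to the normal population with zero means and unit variances in which these two variables have correlation $\rho$ and all other correlations vanish. Call $\bH\in\cH$ {\it regular} if no nonzero vector in its range vanishes on $B$, and none vanishes on $C$. This says that neither the cases in $B$ nor those in $C$ lie on a hyperplane of $\R^d$. If $|B|,|C|>d$, then $\lambda$-almost every $\bH$ is regular.

\begin{theorem}
\label{crossing}
Suppose that $A$, $B$, and $C$ are nonempty. Let $\cE\subset\cH$ be a compact set of regular matrices, let $\gamma>0$, and let $I\subset(-1,1)$ be an interval of positive length. There is $\epsilon>0$ such that every imputation satisfies
$$
\sup_{\rho\in I}\big|P_\rho(\bH^*\in\cE)-\gamma\big|\ge\epsilon.
$$
\end{theorem}

In particular, if $\bH^*$ is regular with positive probability, then its distribution depends on $\rho$. For such imputations the difficulty cannot be removed by replacing $\lambda$ with another reference distribution.

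\begin{corollary}
\label{bhep}
Let $\alpha,\delta\in(0,1)$, and let $N$ be sufficiently large in terms of $d$, $\alpha$, and $\delta$. If $A\ne\emptyset$ and $|B|,|C|\ge\delta N$, then no imputation gives the BHEP test of level $\alpha$ a constant size less than $1$ on an interval of values of $\rho$.
\end{corollary}

The next result shows that one case can be enough to destroy exactness. It applies, for example, when a single case with only $\bX$ observed is added to a sample (\ref{twostep}) with $n>p+q$ and $N-n\ge p+q$.

\begin{theorem}
\label{onecase}
If $|A|\ge d+1$, $|B|\ge d$, and $|C|\ge1$, then no imputation is exact.
\end{theorem}

All four results are proved in Appendix \ref{appA}.

\begin{remark}
{\rm By Theorems \ref{crossing} and \ref{onecase}, there is no exact imputation if $A$, $B$, and $C$ are nonempty and two of them have more than $d$ elements. Here ``more than $d$'' cannot be replaced by ``at least $d$.''

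To see this, let $(|A|,|C|)$ be $(d,1)$ or $(1,d)$, let $|B|$ be arbitrary, and let variables $3,\ldots,d$ be fully observed. Complete the $d-1$ variables other than the second by (\ref{impute}). Let $V$ be spanned by these columns, by $\bone$, and by an independent vector $\beps\sim N_N(\bzero,\bI_N)$. The projection onto $V$ has distribution $\lambda$. Since $|O_2|=d+1$, almost surely exactly one vector of $V$ takes the observed values of variable $2$. Those values have a conditional density given the other columns, so the coefficient of $\beps$ in this vector is almost surely nonzero. Using it as the second column gives $V(\bZ^*)=V$, an exact imputation.}
\end{remark}

\begin{remark}
{\rm Theorem \ref{dichotomy} classifies all families $\cP$, but we have not classified the individual patterns in which two of $A$, $B$, $C$ have at most $d$ elements. Nor do we know whether Mardia's statistic alone can be made exact when variables cross. The number $\epsilon$ in Theorem \ref{crossing} may be very small, and our results do not preclude asymptotically valid tests.}
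\end{remark}

\section{Application to Mardia's kurtosis}
\label{kurtosis}

Let the data be monotone, so that $O_1\supset\cdots\supset O_d$. The statistic $b_{2,d}(\bZ^*)$ has Mardia's null distribution, but it depends on the random numbers used in (\ref{impute}). We remove that dependence by defining
$$
\bar b_{2,d}=E\big(b_{2,d}(\bZ^*)\mid\hbox{pattern and observed entries}\big).
$$
This average can be computed without simulation. Put $\nu_k=|O_k|-k$. If $j\in O_k$ and $\nu_k\ge1$, consider the regression, with intercept, of variable $k$ on variables $1,\ldots,k-1$ over the cases in $O_k$. Let $\ell_{jk}$ be the leverage of case $j$, and let $r_{jk}$ be its squared residual divided by the residual sum of squares. If $j\notin O_k$ or $\nu_k\le0$, put $\ell_{jk}=1$ and $r_{jk}=0$. Starting from $f_{j0}=N^{-1}$ and $g_{j0}=N^{-2}$, define
\begin{equation}
\label{recursion}
\begin{aligned}
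f_{jk}&=f+\frac{\nu r+\ell-f}{s},\\
g_{jk}&=g+\frac{2\{(\nu r+\ell)f-g\}}{s}
+\frac{\nu(\nu+2)r^2+6\nu r(\ell-f)+3(\ell^2-2\ell f+g)}{s(s+2)},
\end{aligned}
\end{equation}
where $(f,g,\nu,r,\ell,s)$ stands for $(f_{j,k-1},g_{j,k-1},\nu_k,r_{jk},\ell_{jk},N-k)$.

\begin{theorem}
\label{formula}
We have $\bar b_{2,d}=N\sum_{j=1}^Ng_{jd}-2d-1$. Under the null hypothesis, for every fixed monotone pattern and every monotone MAR mechanism,
$$
E(\bar b_{2,d})=d(d+2)\frac{N-1}{N+1}
\qquad\hbox{and}\qquad
E\,\psi(\bar b_{2,d})\le E\,\psi\big(b_{2,d}(\bZ)\big)
$$
for all convex $\psi$. For a fixed pattern, the null distribution of $\bar b_{2,d}$ is free of $(\bmu,\bSigma)$.
\end{theorem}

We now return to the fixed pattern (\ref{twostep}), with $d=p+q$ and the components of $\bY$ numbered first. Let $D_j$, $j\le n$, and $Q_j$, $j\le N$, be the squared Mahalanobis distances of $\bZ_j$ and $\bY_j$, computed with the maximum likelihood estimators $\widehat\bmu$ and $\widehat\bSigma$. For weights $c_1,c_2>0$, the statistic of Yamada, Romer, and Richards (2015) is
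$$
b_{2,p,q}=\frac1N\Big(c_1\sum_{j\le n}D_j^2+c_2\sum_{j>n}Q_j^2\Big).
$$
Put $L_k(t)=t^2-2(k+2)t+k(k+2)$. As alternatives we take the densities
\begin{equation}
\label{alternative}
\varphi(\bz)\{1+\theta L_d(\|\bz\|^2)\},\qquad 0\le\theta\le\frac1{2(d+2)}.
\end{equation}
They have mean $\bzero$, covariance matrix $\bI_d$, and kurtosis $d(d+2)(1+8\theta)$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}
\label{power}
Let $n/N\to\delta\in(0,1)$, and put $\bar\delta=1-\delta$, $m_1=\delta d(d+2)$, $m_2=\bar\delta q(q+2)$, and $\sigma^2=8(m_1+m_2)$. Under the null hypothesis,
$$
N^{1/2}\{\bar b_{2,d}-d(d+2)\}/\sigma\toD N(0,1).
$$
Against (\ref{alternative}) with $\theta=\gamma N^{-1/2}$, $\gamma>0$, the upper-tailed test of level $\alpha$ based on $\bar b_{2,d}$ has limiting power $\Phi(\gamma\sigma-z_\alpha)$, and no test of level $\alpha$ has more. The upper-tailed test based on $b_{2,p,q}$ has limiting power $\Phi(\gamma\sigma\sqrt e-z_\alpha)$, where, for all weights,
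\begin{equation}
\label{efficiency}
e\le1-\frac{\delta\bar\delta\,q\,p^2}{(m_1+m_2)\{1+\delta(q+2)+\bar\delta q(d+2)/d\}}<1.
\end{equation}
For Mardia's test on the complete cases alone, the same formula for the power holds with $e=m_1/(m_1+m_2)$.
\end{theorem}

\begin{remark}
{\rm For the design of the cholesterol data analyzed by Yamada, Romer, and Richards, $(p,q,\delta)=(1,2,19/28)$, the bound (\ref{efficiency}) is about $0.99$. For $(p,q,\delta)=(10,2,1/2)$ it is $19/22$, while the complete-case test has $e=21/22$. In the latter design $b_{2,p,q}$ is less efficient, for every choice of weights, than discarding the incomplete cases.}
\end{remark}

\bigskip

{\noindent{\bf\Large References}
\medskip
\parskip=3pt
\parindent=0pt

Aleksi\'c, D.~G., and Milo\v{s}evi\'c, B. (2024). To impute or not to? Testing multivariate normality on incomplete dataset: Revisiting the BHEP test. arXiv:2404.07136.

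Andersson, S.~A., and Perlman, M.~D. (1991). Lattice-ordered conditional independence models for missing data. {\it Statist. Probab. Lett.}, {\bf 12}, 465--486.

Baringhaus, L., and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. {\it Metrika}, {\bf 35}, 339--348.

Chaloner, K., and Brant, R. (1988). A Bayesian approach to outlier detection and residual analysis. {\it Biometrika}, {\bf 75}, 651--659.

Durbin, J. (1961). Some methods of constructing exact tests. {\it Biometrika}, {\bf 48}, 41--55.

Gaigall, D., and W\"ubbolding, P. (2026). A BHEP test for multivariate normality on incomplete data. arXiv:2607.03335.

Gelman, A., Van Mechelen, I., Verbeke, G., Heitjan, D.~F., and Meulders, M. (2005). Multiple imputation for model checking: Completed-data plots with missing and latent data. {\it Biometrics}, {\bf 61}, 74--85.

Henze, N. (2002). Invariant tests for multivariate normality: A critical review. {\it Statist. Papers}, {\bf 43}, 467--506.

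Kurita, E., and Seo, T. (2022). Multivariate normality test based on kurtosis with two-step monotone missing data. {\it J. Multivariate Anal.}, {\bf 188}, 104824.

Kurita, E., and Seo, T. (2023). A multivariate normality test based on kurtosis with three-step monotone missing data. Technical Report 23-03, Hiroshima Statistical Research Group.

Linnik, Yu.~V. (1968). {\sl Statistical Problems with Nuisance Parameters}. American Mathematical Society, Providence, RI.

Little, R.~J.~A., and Rubin, D.~B. (2002). {\sl Statistical Analysis with Missing Data} (second edition). Wiley, Hoboken, NJ.

Mardia, K.~V. (1970). Measures of multivariate skewness and kurtosis with applications. {\it Biometrika}, {\bf 57}, 519--530.

Morikawa, K., Kano, Y., and Sugasawa, S. (2026). On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

Rubin, D.~B. (1987). {\sl Multiple Imputation for Nonresponse in Surveys}. Wiley, New York.

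Tan, M., Fang, H.-B., Tian, G.-L., and Wei, G. (2005). Testing multivariate normality in incomplete data of small sample size. {\it J. Multivariate Anal.}, {\bf 93}, 164--179.

van der Vaart, A.~W. (1998). {\sl Asymptotic Statistics}. Cambridge University Press, Cambridge.

Yamada, T., Romer, M.~M., and Richards, D.~St.~P. (2015). Kurtosis tests for multivariate normality with monotone incomplete data. {\it TEST}, {\bf 24}, 532--557. arXiv:1411.7060.

Yuan, K.-H., Lambert, P.~L., and Fouladi, R.~T. (2004). Mardia's multivariate kurtosis with missing data. {\it Multivariate Behav. Res.}, {\bf 39}, 413--437.

}

\appendix

\section{Nonexistence of exact imputations}
\label{appA}

In this appendix $\bx$ and $\by$ are the first two columns of $\bZ$, and $a=|A|$. Their observed parts are $\bx_A,\bx_B,\by_A,\by_C$. The only property of an imputation that we use is that the range of $\bH^*$ contains a vector extending $(\bx_A,\bx_B)$ and a vector extending $(\by_A,\by_C)$.

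\subsection{The proof of Theorem \ref{crossing}}

We continue the probability $\psi(\rho)=P_\rho(\bH^*\in\cE)$ to imaginary values of $\rho$. The use of analytic continuation in a nuisance parameter to study similar tests is due to Linnik (1968).

The pairs $(\bH,\bv)$ with $\bH\in\cE$, $\bH\bv=\bv$, and $\|\bv\|=1$ form a compact set, on which $\|\bv_B\|$ and $\|\bv_C\|$ are positive. So there is $K<\infty$ such that $\|\bv\|\le K\min(\|\bv_B\|,\|\bv_C\|)$ for every $\bv$ in the range of any $\bH\in\cE$. Hence $\bH^*\in\cE$ forces the observed parts of $\bx$ and $\by$ into the cone
$$
\Gamma=\{\|\bx_A\|\le K\|\bx_B\|,\ \|\by_A\|\le K\|\by_C\|\}.
$$
Under $P_\rho$, the other columns and the random numbers are independent of $(\bx,\by)$, and their distribution is free of $\rho$. Integrating them out gives
\begin{equation}
\label{psi}
\psi(\rho)=\int_\Gamma\phi\,p_\rho,
\end{equation}
where $\phi(\bx_A,\bx_B,\by_A,\by_C)\in[0,1]$ does not depend on $\rho$, and
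$$
p_\rho=\frac{\varphi(\bx_B)\varphi(\by_C)}{(2\pi)^a(1-\rho^2)^{a/2}}
\exp\Big\{-\frac{\|\bx_A+\by_A\|^2}{4(1+\rho)}-\frac{\|\bx_A-\by_A\|^2}{4(1-\rho)}\Big\}.
$$
In the strip $|{\rm Re}\,\rho|<1$ of the complex plane, $1-\rho^2$ and $1/(1\pm\rho)$ have positive real parts. Thus $p_\rho$ is holomorphic in $\rho$ there, and on each compact subset of the strip it is dominated by a fixed integrable function. Consequently (\ref{psi}) extends $\psi$ holomorphically to the strip, with local bounds that do not depend on the imputation.

For $\rho=it$ with $t$ real, the exponential factor has modulus at most $1$. Given $\bx_B$ and $\by_C$, the section of $\Gamma$ is a product of two balls in $\R^a$. If $v_a$ is the volume of the unit ball, we obtain
\begin{equation}
\label{decay}
|\psi(it)|\le\frac{v_a^2K^{2a}}{(2\pi)^a(1+t^2)^{a/2}}
\int\|\bx_B\|^a\|\by_C\|^a\varphi(\bx_B)\varphi(\by_C)\,d\bx_B\,d\by_C
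=\frac{K_1}{(1+t^2)^{a/2}},
\end{equation}
where $K_1$ is finite and does not depend on the imputation. Since $a\ge1$, the right-hand side tends to $0$ as $t\to\infty$.

If the theorem were false, there would be imputations whose functions $\psi_m$ converge to $\gamma$ on $I$. By Montel's theorem, a subsequence converges locally uniformly on the strip. The limit is holomorphic and equals $\gamma$ on $I$, hence everywhere. It also satisfies (\ref{decay}), which is impossible for $\gamma>0$.
$\qed$

\subsection{The proof of Corollary \ref{bhep}}

We claim that there is $\eta>0$ such that $\Delta(F)\ge\eta$ for every distribution $F$ that satisfies $\int\|\bz\|^2dF\le d$ and gives mass at least $\delta$ to a hyperplane. Otherwise there are such distributions $F_m$ with $\Delta(F_m)\to0$. Write their hyperplanes as $\{\bu_m'\bz=s_m\}$ with $\|\bu_m\|=1$, and note that $\delta s_m^2\le d$. Along a subsequence, $F_m\to F$ weakly and $(\bu_m,s_m)\to(\bu,s)$. By dominated convergence $\Delta(F)=0$, so $F$ is standard normal. On the other hand, the distribution of $\bu_m'\bz-s_m$ under $F_m$ converges weakly to that of $\bu'\bz-s$ under $F$. The latter therefore has mass at least $\delta$ at $0$, a contradiction.

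If $\bH$ is not regular, then at least $\delta N$ cases lie on a hyperplane, and so $T_N\ge N\eta$. Since $t_N$ is bounded, for large $N$ the acceptance region $\cE=\{T_N\le t_N\}$ consists of regular matrices. It is compact because $T_N$ is continuous, and Theorem \ref{crossing} applies.
$\qed$

\subsection{The proof of Theorem \ref{dichotomy}}

By Theorem \ref{exact}, (i) implies (ii), and (ii) clearly implies (iii) and (iv). Suppose that (i) fails. After relabeling, there are $S_1,S_2,S_3\in\cP$ whose intersections with $\{1,2\}$ are $\{1,2\}$, $\{1\}$, and $\{2\}$. Let $\mathcal R$ be the set of patterns in which these occur $1$, $\lfloor(N-1)/2\rfloor$, and $\lceil(N-1)/2\rceil$ times. Every pattern in $\mathcal R$ has $|A|=1$ and $|B|,|C|\ge\max(d+1,N/3)$.

We choose a compact set $\cE$, with $\gamma=\lambda(\cE)>0$, whose members are regular for every pattern in $\mathcal R$. To refute (iii), let $M(\bH)$ be the smallest principal minor of $\bH$ of order $d+1$. This is a continuous symmetric statistic. It is positive precisely when no nonzero vector in the range of $\bH$ has $d+1$ zero coordinates, which holds $\lambda$-almost surely. So we may take $\cE=\{M\ge\epsilon\}$ with $\epsilon>0$ small. To refute (iv), take $\cE=\{T_N\le t_N\}$ and use the preceding proof with $\delta=1/3$.

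For a pattern $R$ composed of $S_1,S_2,S_3$, let $n_i(R)$ be the number of occurrences of $S_i$, and let $\psi_R(\rho)=P_\rho(\bH^*\in\cE)$ with $R$ held fixed. The hypothesis (iii), or (iv), gives
$$
\sum_R\pi_1^{n_1(R)}\pi_2^{n_2(R)}\pi_3^{n_3(R)}\{\psi_R(\rho)-\gamma\}=0
$$
for all probability vectors $(\pi_1,\pi_2,\pi_3)$ and all $\rho\in(-1,1)$. A homogeneous polynomial that vanishes on the simplex has zero coefficients. Hence the average of $\psi_R$ over $R\in\mathcal R$ equals $\gamma$ on $(-1,1)$, and therefore on the whole strip. By (\ref{decay}), this average tends to $0$ along the imaginary axis, a contradiction. The last assertion of the theorem was noted in Section \ref{prelim}.
$\qed$

\subsection{The proof of Theorem \ref{onecase}}

Let $\bs L$ be an $(a-1)\times a$ matrix whose rows are orthonormal and orthogonal to $\bone$. For $\bw\in\R^N$ with mean $\bar w_A$ over $A$, define the contrasts
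$$
\bs D_A\bw=\bs L\bw_A,\qquad \bs D_B\bw=\bw_B-\bar w_A\bone,\qquad \bs D_C\bw=\bw_C-\bar w_A\bone.
$$
For $\beta\ge1$, let $\cE_\beta$ be the set of $\bH\in\cH$ such that
$$
\|\bs D_C\bw\|<\|\bs D_A\bw\|<\beta^{-1}\|\bs D_B\bw\|
$$
for every unit vector $\bw\perp\bone$ in the range of $\bH$. This set is open. To see that it is nonempty, take cases in $A$ that have mean $\bzero$ and span $\R^d$, and put the cases in $C$ at $\bzero$. Then take cases in $B$ that span $\R^d$ and multiply them by a large constant. Thus $\lambda(\cE_\beta)>0$ for every $\beta$. If $\bH^*\in\cE_\beta$, the observable vector
$$
\bxi=(\bu,\bv,\bs s,\bs t)=(\bs D_A\bx,\ \bs D_A\by,\ \bs D_B\bx,\ \bs D_C\by)
$$
lies in the cone $\Gamma_\beta=\{\beta\|\bu\|\le\|\bs s\|,\ \|\bs t\|\le\|\bv\|\}$.

Consider two normal populations in which variables $3,\ldots,d$ are independent $N(0,1)$ and independent of the first two. The first two have covariance matrix
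$$
\bSigma_0=6N\bI_2\qquad\hbox{or}\qquad
\bSigma_1=\begin{pmatrix}1&\beta\\ \beta&1+\beta^2\end{pmatrix}.
$$
Let $p_0$ and $p_1$ be the corresponding densities of $\bxi$, which do not depend on the means. Under $\bSigma_1$, the vectors $\bu$ and $\bv-\beta\bu$ are independent and standard normal, and they are independent of $(\bs s,\bs t)$. The covariance matrix of $(\bs s,(1+\beta^2)^{-1/2}\bs t)$ is the identity plus a nonnegative definite matrix of trace $(|B|+|C|)/a$, so its eigenvalues lie in $[1,N]$. Under $\bSigma_0$, all eigenvalues of the covariance matrix of $\bxi$ are at least $6N$. Hence, with positive constants $K_0$ and $K_1$ that do not depend on $\beta$,
$$
p_1\le K_1\beta^{-|C|}\exp\Big\{-\frac{\|\bv-\beta\bu\|^2+\|\bs s\|^2}{2N}\Big\},
\qquad
p_0\ge K_0\exp\Big\{-\frac{\|\bxi\|^2}{12N}\Big\}.
$$
On $\Gamma_\beta$ we have $\|\bxi\|^2\le2\|\bs s\|^2+2\|\bv\|^2\le6(\|\bs s\|^2+\|\bv-\beta\bu\|^2)$. We can therefore fix $\beta$ so large that
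\begin{equation}
\label{half}
p_1\le p_0/2\qquad\hbox{on }\Gamma_\beta.
\end{equation}

Suppose that an exact imputation exists, and put $\gamma=\lambda(\cE_\beta)$. The observed parts of $\bx$ and $\by$ are equivalent to $(\bxi,\bs m)$, where $\bs m=(\bar x_A,\bar y_A)'$. Let $\phi(\bxi,\bs m)$ be the conditional probability that $\bH^*\in\cE_\beta$. This function is the same for both populations, and it vanishes when $\bxi\notin\Gamma_\beta$. We eliminate $\bs m$ by averaging, as in the Hunt--Stein theorem. Let $\bs G\sim N_2(\bzero,\bI_2)$ be independent of the data, and let $\phi_r(\bxi)$ be the mean of $\phi(\bxi,r\bs G)$ over $\bs G$. Let $E_i$ denote expectation under $\bSigma_i$ with zero means. Exactness for all mean vectors gives $E_i\phi(\bxi,\bs m+r\bs G)=\gamma$. The total variation distance between $N_2(\bs m,r^2\bI_2)$ and $N_2(\bzero,r^2\bI_2)$ is at most $\|\bs m\|/r$, so $E_i\phi_r(\bxi)\to\gamma$ as $r\to\infty$, for $i=0,1$. But $E_1\phi_r\le E_0\phi_r/2$ by (\ref{half}). Thus $\gamma\le\gamma/2$, a contradiction.
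$\qed$

\section{Consistency of the BHEP test after imputation}
\label{appB}

We prove Corollary \ref{consistent}. The assertion about size follows from Theorem \ref{exact}. For a generic case $(Z_1,\ldots,Z_d)$ with response set $R$, put $\bw_k=(1,Z_1,\ldots,Z_{k-1})'$. Let $\bbeta_k$ and $\sigma_k^2$ be the coefficient vector and residual variance of the best linear predictor of $Z_k$ from $\bw_k$, conditionally on $k\in R$. Because the population has a density, $\bbeta_k$ is unique and $\sigma_k>0$. By the law of large numbers, the draws (\ref{draw}) at step $k$ converge in probability to $(\bbeta_k,\sigma_k)$.

Let $\widetilde\bZ_j$ be case $j$ completed by (\ref{impute}) with these limits in place of the draws, and with the same vectors $\beps$. The $\widetilde\bZ_j$ are independent and identically distributed, with a density and finite second moments. For a missing entry, in the obvious notation,
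$$
Z^*_{jk}-\widetilde Z_{jk}=\bbeta_k^{*\prime}(\bw^*_{jk}-\widetilde\bw_{jk})
+(\bbeta_k^*-\bbeta_k)'\widetilde\bw_{jk}+(\sigma_k^*-\sigma_k)\varepsilon_{jk}.
$$
Induction on $k$ shows that $N^{-1}\sum_j\|\bZ_j^*-\widetilde\bZ_j\|^2\to0$ in probability. Hence the sample mean, covariance matrix, and empirical distribution of $\bZ^*$ converge in probability to the mean, covariance matrix, and distribution of $\widetilde\bZ_1$. It follows that $T_N/N\to\Delta(\widetilde F)$ in probability, where $\widetilde F$ is the standardized distribution of $\widetilde\bZ_1$. Since $t_N$ is bounded, it remains to show that if $\widetilde F$ is normal then so is the population.

Put $e_k=\widetilde Z_k-\bbeta_k'\widetilde\bw_k$. Conditionally on either $\{k\in R\}$ or $\{k\notin R\}$, we have $E(e_k\widetilde\bw_k)=\bzero$ and $E(e_k^2)=\sigma_k^2$. If $\widetilde F$ is normal, it follows that $e_k$ is $N(0,\sigma_k^2)$ and independent of $\widetilde\bw_k$. By construction, the same is true conditionally on $\{k\notin R\}$. By subtraction, it is true conditionally on $\{k\in R\}$, where the first $k$ variables are observed. Now $\omega_k$ is positive and depends only on $\bw_k$. Therefore the population distribution of $Z_k$ given $\bw_k$ is $N(\bbeta_k'\bw_k,\sigma_k^2)$. As this holds for every $k$, the population is normal.
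$\qed$

\section{The distribution of the averaged kurtosis statistic}
\label{appC}

\subsection{The proof of Theorem \ref{formula}}

Let $h_{jk}$ be the $j$th diagonal entry of the projection onto the span of $\bone$ and the first $k$ columns of $\bZ^*$. We show that $f_{jk}$ and $g_{jk}$ are the conditional means of $h_{jk}$ and $h_{jk}^2$ given the observed data. This is clear for $k=0$.

Condition on the observed data and on the first $k-1$ steps, and write $h=h_{j,k-1}$. The orthogonal complement of the column space of $\bW$ has dimension $s=N-k$. Decompose it orthogonally as $V_1\oplus V_2$, where $V_1$ consists of its vectors supported on $O_k$. Then $V_1$ is the residual space of the observed regression, or $\{\bzero\}$ if $\nu\le0$. The projections onto $V_1$ and $V_2$ therefore have $j$th diagonal entries $1-\ell$ and $\ell-h$.

By (\ref{split}), the projection of $\beps_k^*$ onto $V_1\oplus V_2$ is $\bv=\chi\bu+\bs\eta$. Here $\bu$ is $\bs e/\|\bs e\|$ extended by zeros, so that $u_j^2=r$, and $\bs\eta$ is standard normal on $V_2$ and independent of $\chi$. The term $\chi\bu$ is absent if $\nu\le0$. We have $h_{jk}=h+v_j^2/\|\bv\|^2$. The sum of two independent chi-square variables is independent of their ratio, so $\|\bv\|^2\sim\chi^2_s$ is independent of $\bv/\|\bv\|$. Hence
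$$
E\frac{v_j^2}{\|\bv\|^2}=\frac{\nu r+\ell-h}{s},\qquad
E\frac{v_j^4}{\|\bv\|^4}=\frac{\nu(\nu+2)r^2+6\nu r(\ell-h)+3(\ell-h)^2}{s(s+2)}.
$$
The quantities $r$ and $\ell$ are functions of the observed data. Expanding $h_{jk}^2$ and averaging over the earlier steps gives (\ref{recursion}), and the formula for $\bar b_{2,d}$ follows from (\ref{mardia}).

By Theorem \ref{exact}, $b_{2,d}(\bZ^*)$ has the distribution of $b_{2,d}(\bZ)$, whose mean is $d(d+2)(N-1)/(N+1)$ (Mardia, 1970). This gives the mean of $\bar b_{2,d}$, and Jensen's inequality gives the convex ordering. Finally, $r_{jk}$ and $\ell_{jk}$ are unchanged when $\bZ$ is replaced by $\bZ\bs T+\bone\bs m'$ with $\bs T$ nonsingular and upper triangular. Such a map reduces $(\bmu,\bSigma)$ to $(\bzero,\bI_d)$.
$\qed$

\subsection{The proof of Theorem \ref{power}}

We work first under the null hypothesis, with $\bmu=\bzero$ and $\bSigma=\bI_d$. Put $\tau=n/N$, $\bar\tau=1-\tau$, and $t_{jk}=|O_k|r_{jk}$. The likelihood factors into the successive regressions, so $D_j=\sum_{k\le d}t_{jk}$ and $Q_j=\sum_{k\le q}t_{jk}$. Since $\sum_jr_{jk}=1$,
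\begin{equation}
\label{linear}
\sum_{j\le n}(D_j-d)=\sum_{j\le n}(Q_j-q)=-\sum_{j>n}(Q_j-q).
\end{equation}
Call this common value $\Lambda$.

For $j\in O_k$, both $Nr_{jk}$ and $N\ell_{jk}$ are quadratic polynomials in $\bZ_j$ whose coefficients are $O_p(1)$ and do not depend on $j$. Put $F=Nf$ and $G=N^2g$ in (\ref{recursion}). By induction, $F$ and $G^{1/2}$ are $O_p(1)(1+\|\bZ_j\|^2)$, and each step has the form
$$
(F,G)\mapsto
\begin{cases}
(F+t_{jk},\ G+2t_{jk}F+t_{jk}^2),& j\in O_k,\\
(F+1,\ G+2F+3),& j\notin O_k.
\end{cases}
$$
The errors in the two components are $O_p(N^{-1})(1+\|\bZ_j\|^2)$ and $O_p(N^{-1})(1+\|\bZ_j\|^2)^2$, uniformly in $j$. These maps describe the first two moments of a variable that starts at $1$ and is increased either by $t_{jk}$ or by an independent $\chi_1^2$ variable. By (\ref{mardia}), $\bar b_{2,d}$ is the average over $j$ of the final values of $G-2F+1$. Therefore
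\begin{equation}
\label{expansion}
\bar b_{2,d}=\frac1N\Big[\sum_{j\le n}D_j^2+\sum_{j>n}\{Q_j^2+2pQ_j+p(p+2)\}\Big]+O_p(N^{-1}).
\end{equation}

Define
\begin{gather*}
U_1=N^{-1/2}\sum_{j\le n}L_d(\|\bZ_j\|^2),\qquad
U_2=N^{-1/2}\sum_{j>n}L_q(\|\bY_j\|^2),\\
U_3=N^{-1/2}\Big\{\bar\tau\sum_{j\le n}(\|\bY_j\|^2-q)-\tau\sum_{j>n}(\|\bY_j\|^2-q)\Big\}.
\end{gather*}
The variable $L_k(\chi_k^2)$ has mean $0$ and variance $8k(k+2)$, and it is uncorrelated with $\chi_k^2$. By exchangeability of the coordinates, $L_d(\|\bZ_j\|^2)$ is also uncorrelated with $\|\bY_j\|^2$. So $U_1,U_2,U_3$ converge jointly to independent centered normal variables with variances $8m_1$, $8m_2$, and $2q\delta\bar\delta$.

Replacing $\|\bZ_j\|^2$ by $D_j$ and $\|\bY_j\|^2$ by $Q_j$ changes each $U_i$ by $o_p(1)$. Indeed, the summands become polynomials in the estimated mean and inverse covariance matrix, which lie within $O_p(N^{-1/2})$ of their true values. Terms of degree two or more in the estimation errors contribute $O_p(N^{-1/2})$. For $U_1$, the coefficients of the linear terms are $-2L_d'(\|\bZ_j\|^2)\bZ_j$ and $L_d'(\|\bZ_j\|^2)\bZ_j\bZ_j'$. They have mean zero, by symmetry and because $E(\|\bZ_j\|^2\bZ_j\bZ_j')=(d+2)\bI_d$. The same holds for $U_2$. For $U_3$ the means cancel, because $\bar\tau n=\tau(N-n)$. In particular, $N^{-1/2}\Lambda=U_3+o_p(1)$.

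Now use (\ref{linear}), (\ref{expansion}), and the identity $t^2=L_k(t)+2(k+2)(t-k)+k(k+2)$. The multiples of $\Lambda$ cancel in (\ref{expansion}), and we obtain
\begin{align*}
N^{1/2}\{\bar b_{2,d}-d(d+2)\}&=U_1+U_2+o_p(1),\\
N^{1/2}\{b_{2,p,q}-c_1\tau d(d+2)-c_2\bar\tau q(q+2)\}
&=c_1U_1+c_2U_2+2(\bs c'\bw)U_3+o_p(1),
\end{align*}
where $\bs c=(c_1,c_2)'$ and $\bw=(d+2,-q-2)'$. The first line gives the null limit. In the same way, the centered and scaled complete-case statistic is a multiple of $U_1$ plus $o_p(1)$.

A direct calculation gives $E\,L_d(t+\chi_p^2)=L_q(t)$. Hence, under (\ref{alternative}), $\bY$ has density $\varphi(\by)\{1+\theta L_q(\|\by\|^2)\}$. For $\theta=\gamma N^{-1/2}$, the log-likelihood ratio of the observed data is therefore
$$
\gamma(U_1+U_2)-\tfrac12\gamma^2\sigma^2+o_p(1).
$$
We apply Le Cam's third lemma (van der Vaart, 1998, Example 6.7). If a standardized statistic is asymptotically jointly normal with $U_1+U_2$, with correlation $\sqrt e$, then under the alternatives it converges in distribution to $N(\gamma\sigma\sqrt e,1)$. We have $e=1$ both for $\bar b_{2,d}$ and for the Neyman--Pearson test, which proves optimality. For the complete-case test, $e=m_1/(m_1+m_2)$.

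For $b_{2,p,q}$, put $\bs m=(m_1,m_2)'$ and $\bs\Omega={\rm diag}(m_1,m_2)+\delta\bar\delta q\,\bw\bw'$. By the Cauchy--Schwarz inequality and the formula for the inverse of a rank-one perturbation,
$$
(m_1+m_2)e=\frac{(\bs c'\bs m)^2}{\bs c'\bs\Omega\bs c}\le\bs m'\bs\Omega^{-1}\bs m
=m_1+m_2-\frac{\delta\bar\delta\,q\,p^2}{1+\delta\bar\delta q\{(d+2)^2/m_1+(q+2)^2/m_2\}}.
$$
Substituting the values of $m_1$ and $m_2$ in the denominator gives (\ref{efficiency}).
$\qed$

\end{document}
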